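# Generic Collapse of Score Mixing and Guidance in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law generated by a diffusion sampler whose drift is a mixed score

$$s=\sum_{i=1}^N\lambda_i\nabla\log u_i,\qquad \sum_{i=1}^N\lambda_i=1,\qquad N\ge2,$$

where the $u_i$ are heat evolutions of compactly supported probability measures and the weights are nonzero. The supports are arbitrary compact sets. Only the negatively weighted measures must satisfy a lower mass bound. For almost every rotation, translation and dilation of the supports, we prove a dichotomy: a trajectory either converges to one of countably many points, fixed by the supports and the weights, or approaches the common critical set of the distance functions to the supports. With noise, or with positive weights and Gaussian initialization, the second alternative almost surely drives the trajectory onto every positively weighted support. In particular, averaging the scores of two measures whose supports have dimension less than $d/2$ generically produces only finitely many samples. A kinematic inequality, sharp up to a factor of two, bounds the expected number of samples after a small random perturbation by covering numbers of the data. We also obtain a power rate of convergence, including at nonsmooth equilibria.

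## 1 Introduction

### 1.1 Background and motivation

A sampler driven by one exact score preserves the diversity of the data: with Gaussian initialization, its terminal law has the same support as the data law [16]. Applications often combine several scores, by averaging, by guidance [15] or by composition [19]. The combined field is in general not the score of the intended noised distribution [10], and much less is known about what it generates.

Liu and Zuazua [17] showed that, for two scores, the small-time dynamics is organized by the potential

$$\Phi=\sum_i\lambda_i\operatorname{dist}(\cdot,A_i)^2,$$

where the $A_i$ are the supports. For finite data, $\Phi$ has finitely many equilibria and the sampler converges to one of them [18]. They left convergence for continuous data open, expecting it to require geometric hypotheses such as prox-regularity [17, Sec. 9.3].

Finitely many outputs are no surprise for finite data, since a single empirical score already memorizes. The informative question concerns the population scores:

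*When the data are continuous, does a mixed score still generate a continuum of samples?*

Generically it does not, except on an explicit set common to all the experts. No regularity of the supports is needed. Our main results are the following.

- **Collapse.** For almost every relative position and scale of the supports, each trajectory converges to one of countably many isolated points or approaches the common critical set of the distance functions. If that set is empty, the sampler converges and has finitely many possible outputs.
- **Selection.** With noise, or with positive weights and an absolutely continuous initial law, the only part of the common critical set that can be approached lies in all the positively weighted supports.
- **Number of outputs.** After a random perturbation of size $\sigma$, the expected number of outputs at distance at least $r$ from some support is at most twice a product of covering numbers at scale $\sigma r/d^2$. For data of intrinsic dimension $k$, this is polynomial in $d$, with degree proportional to $k$.
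- **Rate.** Under a lower mass bound, deterministic trajectories reach the isolated limits at a rate $\mathcal O(t^\gamma)$. So do noisy trajectories when the weights are positive.

The results concern exact scores and the limit $t\to0^+$.

### 1.2 Related work

Loss of diversity under guidance has been analyzed in explicit models. Chidambaram et al. [7] prove concentration at the edge of the target support for large guidance weights. Pfrommer et al. [22] solve a Gaussian-mixture model in which the concentration remains bounded. Support preservation under conditional guidance is studied in [6], and terminal convergence for one score in [16, 25]. Composition can succeed for data with a factorized structure [5] and can fail when it must extrapolate [23]. The collapse proved here occurs at fixed weights, however close to those of a single expert, and reduces the law to atoms.

For a general compact set, the distance function can have an interval of critical values [12]. Generic finiteness or transversality is known for smooth submanifolds [2] and for semialgebraic sets [8]. We need neither structure. We use the Lipschitz parametrization of monotone graphs due to Minty and Moreau [20, 21, 1], together with the area formula. Generic nondegeneracy of convex functions under linear perturbations is studied in [9]. We also use the refinement of the Ewald–Larman–Rogers theorem due to Fu, Pokorný and Rataj [14]. The counting argument is of Kac–Rice type [4], in the spirit of smoothed analysis [24].

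**Relation to [17] and [18].** The heat-flow model, the similarity time and the potential $\Phi$ come from [17]. For two scores, [18, Thms. 2.3 and 3.3] proves that all accumulation points of the sampler are equilibria. It obtains convergence to a point for finite data, and a rate for deterministic limits away from Voronoi interfaces. We borrow from [18] the posterior-entropy identity and the use of a free energy. We derive localization again, for $N$ scores, by an occupation-time argument that also gives the selection statement. The generic structure of the equilibria, the selection, the counting inequality and the rate for general data are the contributions of this paper.

### 1.3 Organization of the paper

Section 2 fixes the setting and Section 3 states the results. Section 4 describes the equilibria in generic position. Section 5 treats the dynamics and completes the proof of the collapse theorem. Sections 6 and 7 prove the counting inequality and the rate. Section 8 lists what remains open.

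## 2 Problem setting: mixed scores and generic position

### 2.1 Generation dynamics

Let $d,N\ge2$, and let $\lambda_1,\dots,\lambda_N$ be nonzero real numbers with sum $1$. Write $I_+$ and $I_-$ for the sets of indices with positive and negative weight. For $N=2$, the case $0<\lambda_1<1$ is the mixture-of-experts regime of [17], and $\lambda_1>1$ is the guidance regime.

Let $\mu_i$ be a probability measure on $\mathbb R^d$ with compact support $A_i$, and let $u_i$ solve $\partial_tu_i=\Delta u_i$ with initial datum $\mu_i$. For $\varepsilon\ge0$, the sampler is

$$dX_t=-(1+\varepsilon)\sum_i\lambda_i\nabla\log u_i(X_t,t)\,dt+\sqrt{2\varepsilon}\,dW_t .$$

It runs from $t=T$ down to $t=0$, and $X_T$ is independent of the noise.

Let $\nu_i^{x,t}$ be the probability measure proportional to $e^{-|x-a|^2/4t}\mu_i(da)$. Denote its mean by $m_i(x,t)$ and its covariance by $\mathrm{Cov}_i(x,t)$, and put $m=\sum_i\lambda_im_i$. Then $\nabla\log u_i=(m_i-x)/2t$. With $t=Te^{-\tau}$ and $Y_\tau=X_t$, the equation becomes

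$$dY_\tau=b(Y_\tau,t)\,d\tau+\sqrt{2\varepsilon t}\,dW_\tau,\qquad b(y,t)=-\beta\,\big(y-m(y,t)\big),\qquad \beta=\frac{1+\varepsilon}2 .\tag{2.1}$$

The proofs use only $\beta>0$, so they also cover weights with any positive sum, after normalization.

**Assumption A.** Each $\mu_i$ with $i\in I_-$ satisfies, for some $c,r_0>0$ and $\alpha\ge0$,

$$\mu_i(B(a,r))\ge c\,r^\alpha\qquad\text{for all }a\in A_i,\ 0<r\le r_0.\tag{2.2}$$

This is the mass condition of [17], imposed as in [18] only on negatively weighted measures. It is void when all weights are positive.

### 2.2 Equilibria

For a compact set $K$, let $\Pi_K(x)$ be the set of points of $K$ nearest to $x$. Define

$$\operatorname{Crit}(K)=\{x:\ x\in\operatorname{conv}\Pi_K(x)\}.$$

Thus $K\subset\operatorname{Crit}(K)\subset\operatorname{conv}K$. We write $\Pi_i=\Pi_{A_i}$, $d_i=\operatorname{dist}(\cdot,A_i)$ and $\Phi=\sum_i\lambda_id_i^2$.

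**Definition 2.1 (Balanced tuples).** A tuple $(x,p_1,\dots,p_N)$ is *balanced* if

$$p_i\in\operatorname{conv}\Pi_i(x)\ \text{ for all }i,\qquad x=\sum_i\lambda_ip_i .$$

We then say that $x$ *carries* the tuple. Its *tension* is $\max_i|x-p_i|$. It is *pure* if $p_i\in A_i$ for all $i\in I_+$.

Let $E$ be the set of points carrying a balanced tuple. This is the outer Clarke critical set of [17]. Let $S$ be the set of points carrying one of positive tension, and $Z$ the set of points carrying one of zero tension. Define $E_*$, $S_*$ and $Z_*$ in the same way with pure tuples. Then $E=S\cup Z$, $E_*=S_*\cup Z_*$, and

$$Z=\bigcap_{i=1}^N\operatorname{Crit}(A_i),\qquad Z_*=\bigcap_{i\in I_+}A_i\ \cap\bigcap_{i\in I_-}\operatorname{Crit}(A_i).$$

For positive weights, $Z_*$ is the intersection of the supports. The balanced tuples form a compact set, and so do the pure ones. Hence $E$ and $E_*$ are compact.

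### 2.3 Generic position

Let $\mathbb G$ be the group of similarities

$$g(y)=Ly+v,\qquad L=e^sR,\qquad (s,R,v)\in\mathbb R\times SO(d)\times\mathbb R^d.$$

It carries the measure $dg=ds\,dR\,dv$, where $dR$ is Haar measure. We fix nonempty compact sets $K_1,\dots,K_N$ and consider the supports

$$A_i=g_iK_i,\qquad g=(g_1,\dots,g_N)\in\mathbb G^N .$$

The linear and translation parts of $g_i$ are denoted by $L_i$ and $v_i$.

## 3 Main results: collapse, number of outputs and rate

### 3.1 Generic collapse

**Theorem 3.1 (Generic collapse).** *Fix the weights and the compact sets $K_1,\dots,K_N$. There is a set $\mathcal G\subset\mathbb G^N$ of full measure with the following property. Let $g\in\mathcal G$, and let $\mu_1,\dots,\mu_N$ be any measures with supports $g_iK_i$ that satisfy Assumption A. Then, for all $T>0$, all $\varepsilon\ge0$ and every initial law:*

1. ***Structure.*** *For each $r>0$, only finitely many balanced tuples have tension at least $r$. Every point of $S$ carries exactly one balanced tuple and is isolated in $E$. In particular, $S$ is countable and disjoint from $Z$.*
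2. ***Dichotomy.*** *Almost surely, as $t\to0^+$, either $X_t$ converges to a point of $S$, or $\operatorname{dist}(X_t,Z)\to0$. For $\varepsilon=0$ this holds for every initial point.*
3. ***Selection.*** *Suppose that $\varepsilon>0$, or that all weights are positive and the initial law is absolutely continuous. Then the dichotomy holds almost surely with $S_*$ and $Z_*$ in place of $S$ and $Z$.*

*Proof.* Part 1 is proved in Section 4.3, and parts 2 and 3 in Section 5.3. □

The set $\mathcal G$ constructed below is invariant under a common similarity of all the supports. One may therefore fix $g_1=\mathrm{id}$ and move only the others. In what follows, $\dim$ denotes upper box dimension.

**Corollary 3.2 (Finitely many outputs).** *Consider the setting of Theorem 3.1.*

1. *If $Z=\varnothing$, then $S$ is finite and $X_t$ converges almost surely to a point of $S$. This applies whenever two of the supports have disjoint convex hulls.*
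2. *If $Z_*=\varnothing$, then $S_*$ is finite. Under the hypothesis of Theorem 3.1(3), $X_t$ converges almost surely to a point of $S_*$.*
3. *One has $Z_*=\varnothing$ for almost every $g$ if*
$$\sum_{i\in I_+}\dim K_i+\sum_{i\in I_-}\dim\operatorname{Crit}(K_i)<(N-1)d .$$

*Proof.* If $Z=\varnothing$, the tension has a positive minimum on the compact set of balanced tuples. If $Z_*=\varnothing$, the same holds on the pure tuples. Parts 1 and 2 now follow from Theorem 3.1.

For part 3, fix the linear parts $L_i$. If $Z_*\ne\varnothing$, then $(v_i-v_N)_{i<N}$ lies in a linear image of $\prod_{I_+}K_i\times\prod_{I_-}\operatorname{Crit}(K_i)$. This image is null in $\mathbb R^{(N-1)d}$. □

**Remark 3.3 (Instability of score averaging).** Let $\mu$ have a support of dimension less than $d/2$. Averaging the score of $\mu$ with itself gives the ordinary sampler. If one copy is moved by an arbitrarily small generic similarity, the sampler has finitely many outputs. For guidance, the dimension hypothesis involves $\operatorname{Crit}(K_2)$, which for a generic compact $C^2$ submanifold is $K_2$ together with a finite set [2].

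### 3.2 The number of outputs

Give $SO(d)$ the Riemannian distance induced by the Frobenius norm, and put

$$\mathbb G_\sigma=\{g\in\mathbb G:\ |s|\le\sigma,\ \operatorname{dist}(R,I)\le\sigma,\ |v|\le\sigma\}.$$

Let $\mathcal N(K,\delta)$ be the least number of closed balls of radius $\delta$ that cover $K$. Let $S(r)$ be the set of points carrying a balanced tuple of tension at least $r$, and define $S_*(r)$ likewise with pure tuples.

**Theorem 3.4 (Kinematic inequality).** *Assume that at most one weight is negative and that all $K_i$ lie in the closed unit ball. Let $\sigma,r\in(0,1]$, and let $g_1,\dots,g_N$ be independent and uniform on $\mathbb G_\sigma$. There is $c>0$, depending only on the weights, such that with $\delta=c\,\sigma r/d^2$,*

$$\mathbb E\,\#S_*(r)\le2\prod_{i\in I_+}\mathcal N(K_i,\delta),\qquad \mathbb E\,\#S(r)\le2\prod_{i\in I_+}\mathcal N(\operatorname{conv}K_i,\delta).$$

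*Proof.* See Section 6. □

The bound does not depend on the negatively weighted set.

**Corollary 3.5 (Two separated experts).** *In Theorem 3.4, let $N=2$ and $\lambda_1>0$. Put $D=\operatorname{dist}(K_1,K_2)$ if $\lambda_1<1$, and $D=\operatorname{dist}(K_1,\operatorname{conv}K_2)$ if $\lambda_1>1$. Assume $0<\sigma\le D/16$, and assume $\mathcal N(K_i,\delta)\le(M/\delta)^k$ for $i\in I_+$ and $\delta\le1$. Under Assumption A and the hypothesis of Theorem 3.1(3), for almost every $g$ the sampler converges almost surely to a point of $S_*$, and*

$$\mathbb E\,\#S_*\le2\Big(\frac{CMd^2}{\sigma D}\Big)^{k\,\#I_+},$$

*where $C$ depends only on $\lambda_1$.*

*Proof.* An element of $\mathbb G_\sigma$ moves points of the unit ball by at most $4\sigma$. Every pure tuple therefore has $|p_1-p_2|\ge D/2$, and hence tension at least $D/4$. Apply Corollary 3.2 and Theorem 3.4. □

The same bound holds for empirical measures supported in the $K_i$, whatever the sample size.

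### 3.3 Convergence rate

**Theorem 3.6 (Power rate).** *Let $g\in\mathcal G$, and let every $\mu_i$ satisfy (2.2). Assume that $\varepsilon=0$ or that all weights are positive. For each $x^*\in S$ there is a deterministic $\gamma>0$ such that, almost surely on the event $X_t\to x^*$,*

$$|X_t-x^*|=\mathcal O(t^\gamma).$$

*For $\varepsilon=0$ this holds for every trajectory converging to $x^*$.*

*Proof.* See Section 7. □

The point $x^*$ may be a saddle, and its nearest points need not be unique. In generic position, this supplies a rate at the interface limits discussed in [17, Rem. 3.22].

### 3.4 Sharpness

**Example 3.7 (Genericity is needed).** In the plane, let $\mu_1$ be uniform on the unit circle and let $\mu_2=\delta_v$. Take $\lambda_1>0$, $\varepsilon>0$ and a standard Gaussian initial law. If $v=0$, then $E_*$ is the circle of radius $\lambda_1$. By Proposition 5.4 and rotation invariance, the law of $X_t$ tends to the uniform law on that circle. For any small $v\ne0$, the set $E_*$ consists of the two points $\pm\lambda_1v/|v|+\lambda_2v$.

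**Example 3.8 (The second alternative occurs).** Let the $\mu_i$ be uniform on balls whose interiors have a common point. This is an open condition on $g$. In the interior of $\bigcap_iA_i$, the scores are smooth up to $t=0$. The deterministic flow therefore maps an open set of initial points diffeomorphically onto this interior.

**Example 3.9 (The count is sharp).** For $i\in I_+$, let $K_i$ be finite $h$-separated subsets of the unit spheres of mutually orthogonal subspaces. Let a negatively weighted set, if present, be $\{0\}$. Choose $a_i\in K_i$ for each $i$, and put $x=\sum_i\lambda_ig_ia_i$ with $g\in\mathbb G_\sigma^N$. For $a'\in K_i$,

$$|g_i^{-1}x-a'|^2-|g_i^{-1}x-a_i|^2\ge\lambda_i|a_i-a'|^2-C\sigma|a_i-a'| .$$

If $\sigma$ is a small multiple of $h$, then $g_ia_i$ is the unique point of $A_i$ nearest to $x$. Every choice thus gives a different point of $S_*(r)$, for some $r>0$ depending only on the weights. Hence $\#S_*(r)=\prod_{I_+}\#K_i$ for all $g\in\mathbb G_\sigma^N$, and Theorem 3.4 is sharp up to the factor $2$.

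## 4 Generic structure of the equilibrium set

### 4.1 A Lipschitz equation for balanced tuples

For a compact set $K$, the function

$$\varphi_K(y)=\tfrac12\big(|y|^2-\operatorname{dist}(y,K)^2\big)=\max_{a\in K}\big(\langle y,a\rangle-\tfrac12|a|^2\big)$$

is convex, and $\partial\varphi_K(y)=\operatorname{conv}\Pi_K(y)$. By [20, 21], each $z\in\mathbb R^d$ has a unique decomposition

$$z=y_i(z)+|\lambda_i|\,a_i(z),\qquad a_i(z)\in\partial\varphi_{K_i}(y_i(z)),\tag{4.1}$$

and both summands are $1$-Lipschitz gradients of convex functions. Thus $(y_i,a_i)$ is a bi-Lipschitz parametrization of the graph of $\partial\varphi_{K_i}$ by $\mathbb R^d$. Wherever $Dy_i$ exists, it is symmetric and $0\preceq Dy_i\preceq I$.

For $z=(z_1,\dots,z_N)\in\mathbb R^{Nd}$, put $x_i=g_iy_i(z_i)$ and $p_i=g_ia_i(z_i)$. Similarities commute with nearest-point projections and convex hulls. Hence $(x_i,p_i)$ runs through the graph of $\operatorname{conv}\Pi_i$. Define the Lipschitz map $\Psi_g:\mathbb R^{Nd}\to\mathbb R^{Nd}$ by

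$$\Psi_g(z)=\Big(x_1-x_N,\ \dots,\ x_{N-1}-x_N,\ \sum_i\lambda_i(x_i-p_i)\Big).\tag{4.2}$$

Its zeros correspond homeomorphically to the balanced tuples. We call a zero $z$ *nondegenerate* if each $y_i$ is differentiable at $z_i$ and $D\Psi_g(z)$ is invertible.

### 4.2 Transversality

Let $V_K(y)$ be the linear span of $\Pi_K(y)-\Pi_K(y)$, and write $V_i=V_{A_i}$. Call a set *of class $k$* if it is a countable union of sets of upper box dimension at most $k$. Locally Lipschitz maps preserve this property, and the classes add under products. A set of class $k<n$ in $\mathbb R^n$ is null.

We use the following result [14, Thm. A]. Let $P\subset\mathbb R^n$ be closed and convex. Consider the pairs of unit vectors $(\xi,\eta)$ such that $\partial P$ contains a nondegenerate segment of direction $\xi$ lying in a supporting hyperplane with outer normal $\eta$. The set of these pairs has $\sigma$-finite $(n-2)$-dimensional upper Minkowski content. In particular, it is of class $n-2$.

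**Lemma 4.1.** *For compact $K\subset\mathbb R^d$, the set $\{(y,\xi):\xi\in V_K(y),\ |\xi|=1\}$ is of class $d-1$. The set $\{(y,\xi):\xi\in V_K(y)\}$ is of class $d$.*

*Proof.* Let $P\subset\mathbb R^{d+1}$ be the sum of $\operatorname{conv}\{(a,|a|^2/2):a\in K\}$ and the closed unit ball. Its face with outer normal $(y,-1)$ is a translate of $\operatorname{conv}\{(a,|a|^2/2):a\in\Pi_K(y)\}$. This face contains a segment of direction $(\xi,\langle y,\xi\rangle)$ for each nonzero $\xi\in V_K(y)$. For $|\xi|=1$, the pair $(y,\xi)$ is a locally Lipschitz function of the normalized direction and normal. The quoted theorem gives the first assertion. The second follows by scaling $\xi$ and adding $\mathbb R^d\times\{0\}$. □

**Proposition 4.2.** *For almost every $g\in\mathbb G^N$, the following hold.*

- **(G1)** *Every zero of $\Psi_g$ with positive tension is nondegenerate.*
- **(G2)** *For every $x\in\mathbb R^d$, the subspaces $V_1(x),\dots,V_N(x)$ are linearly independent.*

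*Proof.* **Step 1: Solving for the group parameters.** Let $\mathcal M$ be the open set of all $q=(y_i,\xi_i)_{i\le N}\in(\mathbb R^{2d})^N$ with some $\xi_i\ne0$. Define the smooth map

$$H(q,g)=\Big(g_1y_1-g_Ny_N,\ \dots,\ g_{N-1}y_{N-1}-g_Ny_N,\ \sum_iL_i\xi_i\Big).$$

The derivative $D_gH$ is onto. Indeed, if $\xi_j\ne0$, rotating and dilating $L_j$ moves the last component in any direction. The translations $v_1,\dots,v_{N-1}$ move the other components freely and leave the last one fixed.

By the implicit function theorem, $\{H=0\}$ is covered by countably many open sets of the following kind. On each of them, $g$ has coordinates $(\theta,\theta')$ with $\theta\in\mathbb R^{Nd}$, the matrix $D_\theta H$ is invertible, and

$$H=0\iff\theta=\psi(q,\theta')$$

for a smooth map $\psi$. It suffices to work in one such set.

**Step 2: Proof of (G1).** Put $q(z)=\big(y_i(z_i),\ \lambda_i(y_i(z_i)-a_i(z_i))\big)_{i\le N}$, so that $\Psi_g(z)=H(q(z),g)$. A zero has positive tension exactly when $q(z)\in\mathcal M$.

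The map

$$f(z,\theta')=\big(\psi(q(z),\theta'),\ \theta'\big)$$

is locally Lipschitz between open subsets of Euclidean spaces of equal dimension. By Rademacher's theorem, the points where some $y_i$ is not differentiable form a null set, and its image under $f$ is null. By the area formula [11, Sec. 3.2], the image of the set where $Df$ exists and is singular is also null.

Let $g$ lie outside these two images. At any corresponding zero, all $y_i$ are differentiable and

$$D\Psi_g(z)=-D_\theta H\cdot D_z\big[\psi(q(z),\theta')\big]$$

is invertible.

**Step 3: Proof of (G2).** Suppose the $V_i(x)$ are dependent, and put $y_i=g_i^{-1}x$. There are $\xi_i\in V_{K_i}(y_i)$ with $\sum_iL_i\xi_i=0$ and $|\xi_j|=1$ for some $j$. Thus $H(q,g)=0$, where by Lemma 4.1 the point $q$ lies in a fixed subset of $\mathcal M$ of class $Nd-1$. The corresponding parameters $(\psi(q,\theta'),\theta')$ form a set whose class is one less than the dimension of $\mathbb G^N$. This set is null. □

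We let $\mathcal G$ be the set of $g$ satisfying (G1) and (G2).

### 4.3 Proof of Theorem 3.1(1)

A nondegenerate zero is isolated. The balanced tuples of tension at least $r$ therefore form a compact discrete set, which is finite.

Let $x\in S$. The balanced tuples carried by $x$ form a convex set with an isolated point, so there is only one. Suppose that $x_n\in E$ and $x_n\to x$. By compactness, any tuples carried by the $x_n$ converge to the tuple of $x$. That tuple is isolated, so $x_n=x$ for large $n$. □

## 5 Localization and selection

In this section the supports need not be in generic position. Assumption A is in force.

### 5.1 Heat-flow estimates

Define

$$F_i(x,t)=-4t\log\int e^{-|x-a|^2/4t}\,d\mu_i(a),\qquad F=\sum_i\lambda_iF_i .$$

Then $d_i^2\le F_i\le C(1+|x|^2)$.

**Lemma 5.1.**

1. *One has $\nabla F_i=2(x-m_i)$, $D_xm_i=\mathrm{Cov}_i/2t$ and $0\le t\,\partial_tF_i\le F_i-d_i^2$.*
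2. *As $t\to0^+$, $F_i\to d_i^2$ locally uniformly. Every weak limit of $\nu_i^{y,t}$ as $(y,t)\to(x,0)$ is supported in $\Pi_i(x)$.*
3. *If $\mu_i$ satisfies (2.2), then $F_i-d_i^2\le C(1+|x|)\sqrt t$ for $t\le T$.*

*Proof.* Differentiation gives the first two formulas, and also

$$t\,\partial_tF_i=F_i-\int|x-a|^2\,d\nu_i^{x,t}(a)=4t\,\mathrm{KL}(\nu_i^{x,t}\,\|\,\mu_i)\ge0.\tag{5.1}$$

The integral is at least $d_i^2$, which proves part 1.

Restricting the integral that defines $F_i$ to a ball around a nearest point gives

$$F_i\le(d_i+r)^2-4t\log\inf_{a\in A_i}\mu_i(B(a,r)).$$

The infimum is positive by compactness. This proves the convergence in part 2, and the choice $r=\min(t,r_0)$ proves part 3. Finally, by (5.1), a weak limit $\nu$ satisfies $\int|x-a|^2d\nu\le d_i(x)^2$. It is therefore supported in $\Pi_i(x)$. □

**Lemma 5.2 (Local coercivity).**

1. *If $x\notin E$, there are a unit vector $\xi$ and $c>0$ such that $\langle y-m(y,t),\xi\rangle\ge c$ for $(y,t)$ near $(x,0)$.*
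2. *Let $x\in E\setminus E_*$, and assume that $I_-=\varnothing$ or that (G2) holds. Let $Q$ be the orthogonal projection with kernel $V_-=\sum_{i\in I_-}V_i(x)$. For each $\kappa>0$ there is $c>0$ such that, for $(y,t)$ near $(x,0)$,*
$$|Q(y-m)|^2+\kappa\sum_i\lambda_i\operatorname{tr}(Q\,\mathrm{Cov}_i)\ge c .$$

*Proof.* By Lemma 5.1, all limit points of $m(y,t)$ lie in the compact convex set $\sum_i\lambda_i\operatorname{conv}\Pi_i(x)$. If $x\notin E$, this set does not contain $x$, and part 1 follows by separation.

Suppose part 2 fails along a sequence tending to $(x,0)$. After extraction, the measures $\nu_i^{y,t}$ converge to measures $\bar\nu_i$ on $\Pi_i(x)$, with means $\bar m_i$. For $i\in I_-$, the limiting covariance has range in $V_-$, so its term vanishes. The remaining terms are nonnegative and must vanish too. Hence

$$x-\sum_i\lambda_i\bar m_i\in V_-,\qquad\int|Q(a-\bar m_i)|^2\,d\bar\nu_i(a)=0\quad(i\in I_+).$$

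For $i\in I_+$ we have $V_i(x)\cap V_-=\{0\}$. Thus $\bar\nu_i$ is a point mass and $\bar m_i\in\Pi_i(x)$.

If $I_-=\varnothing$, then $(x,\bar m_1,\dots,\bar m_N)$ is a pure balanced tuple. Otherwise, take any balanced tuple $(x,p_1,\dots,p_N)$. Then

$$\sum_i\lambda_i(p_i-\bar m_i)\in V_-,\qquad p_i-\bar m_i\in V_i(x).$$

By (G2), $p_i=\bar m_i$ for all $i\in I_+$, so this tuple is pure. In both cases $x\in E_*$, a contradiction. □

### 5.2 Dissipation

Fix $Y_0$. The function $m$ is bounded, and $\int_0^\tau\sqrt{2\varepsilon t}\,dW$ converges almost surely. It follows from (2.1) that $Y$ is almost surely bounded and uniformly continuous on $[0,\infty)$, and that $\sup_\tau\mathbb E|Y_\tau|^2<\infty$. By Lemma 5.1 and Assumption A,

$$-t\,\partial_tF(y,t)\le\sum_{i\in I_-}|\lambda_i|\,(F_i-d_i^2)\le C(1+|y|)\sqrt t.\tag{5.2}$$

Let $\varepsilon>0$. On compact time intervals, the process $e^{\beta\tau}Y_\tau$ has nondegenerate noise and a smooth bounded drift with bounded spatial derivatives. Consequently $Y_\tau$ has a smooth positive density $\rho$ for $\tau>0$. Locally in $\tau$, it obeys two-sided Gaussian bounds, and its first two spatial derivatives obey Gaussian upper bounds [3, 13]. These bounds justify the integrations by parts below. Put

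$$w=b-\varepsilon t\,\nabla\log\rho,$$

so that $\partial_\tau\rho=-\operatorname{div}(\rho w)$. Expectations of functions are taken at $Y_\tau$.

**Lemma 5.3.** *If $\varepsilon=0$, then $\int_0^\infty|Y_\tau-m|^2\,d\tau<\infty$. If $\varepsilon>0$, then $\int_1^\infty\mathbb E|w|^2\,d\tau<\infty$.*

*Proof.* For $\varepsilon=0$,

$$\frac d{d\tau}F(Y_\tau,t)=-2\beta|Y_\tau-m|^2-t\,\partial_tF .$$

Since $F(Y_\tau,t)$ is bounded, (5.2) gives the claim.

Let $\varepsilon>0$. The second moments are bounded, so there is $C_0$ such that $\mathcal H(\tau):=\int\rho\log\rho+C_0\ge0$ for all $\tau\ge1$. Since $w=-\nabla\big(\tfrac\beta2F+\varepsilon t\log\rho\big)$,

$$\frac d{d\tau}\Big(\frac\beta2\,\mathbb EF+\varepsilon t\,\mathcal H\Big)=-\mathbb E|w|^2-\frac\beta2\,\mathbb E[t\,\partial_tF]-\varepsilon t\,\mathcal H\le-\mathbb E|w|^2+C\sqrt t .$$

The differentiated quantity is bounded below, and $\sqrt t$ is integrable in $\tau$. □

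### 5.3 Proof of Theorem 3.1(2)–(3)

Let $\omega(Y)$ be the set of accumulation points of $Y_\tau$ as $\tau\to\infty$.

**Proposition 5.4.** *Almost surely $\omega(Y)\subset E$, and for $\varepsilon=0$ this holds for every initial point. If $I_-=\varnothing$ or (G2) holds, then under the hypothesis of Theorem 3.1(3), almost surely $\omega(Y)\subset E_*$.*

*Proof.* We condition on $Y_0$. By uniform continuity, $Y$ spends infinite time in every open ball that meets $\omega(Y)$. It therefore suffices to find, around each point to be excluded, a ball with almost surely finite occupation time. Countably many such balls cover the complement of $E$, or of $E_*$.

**Step 1: Points outside $E$.** For $\varepsilon=0$, combine Lemmas 5.2(1) and 5.3.

For $\varepsilon>0$, take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $x$ and is supported in the neighborhood given by Lemma 5.2(1). Integration by parts gives

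$$\mathbb E[\chi^2\langle b,\xi\rangle]=\mathbb E[\chi^2\langle w,\xi\rangle]-\varepsilon t\,\mathbb E[\partial_\xi(\chi^2)].$$

For large $\tau$, the left side is at most $-\beta c\,\mathbb E\chi^2$. The Cauchy–Schwarz and Young inequalities then yield

$$\mathbb E\chi^2\le C\big(\mathbb E|w|^2+t\big).\tag{5.3}$$

By Lemma 5.3, the expected occupation time of $\{\chi=1\}$ is finite.

**Step 2: Points of $E\setminus E_*$, with noise.** Take $Q$ from Lemma 5.2(2), with $\kappa=\varepsilon/(2\beta)$, and a cutoff $\chi$ supported in the corresponding neighborhood. Multiply the identity $(b-w)\rho=\varepsilon t\nabla\rho$ by $\chi^2Qb$ and integrate by parts. Since

$$t\operatorname{div}(Qb)=-\beta t\operatorname{tr}Q+\frac\beta2\sum_i\lambda_i\operatorname{tr}(Q\,\mathrm{Cov}_i),$$

we obtain

$$\mathbb E\Big[\chi^2\Big(|Qb|^2+\frac{\varepsilon\beta}2\sum_i\lambda_i\operatorname{tr}(Q\,\mathrm{Cov}_i)\Big)\Big]=\mathbb E[\chi^2\langle Qb,w\rangle]+\mathcal O(t).$$

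For large $\tau$, the left side is at least $\beta^2c\,\mathbb E\chi^2$. As $b$ is bounded on the support of $\chi$, inequality (5.3) holds again.

**Step 3: Points of $E\setminus E_*$, without noise.** Now all weights are positive. Put $\mathcal V=\sum_i\lambda_i\operatorname{tr}\mathrm{Cov}_i\ge0$. Liouville's formula for the flow map $y\mapsto Y_n(y)$ reads

$$\log\det DY_n(y)=\beta\int_0^n\Big(\frac{\mathcal V(Y_\tau(y),t)}{2t}-d\Big)\,d\tau .$$

The flow maps are diffeomorphisms, and they send a given ball $B$ into one fixed ball. Hence $\int_B\det DY_n\,dy\le C$, and so $\sum_nn^{-2}\det DY_n(y)<\infty$ for almost every $y$.

For such $y$ we get $\int_0^n\mathcal V/t\,d\tau\le C_y\,n$. It follows that $\int_{n-1}^n\mathcal V\,d\tau\le C'_y\,ne^{-n}$. Together with Lemma 5.3, this gives

$$\int_0^\infty\big(|Y_\tau-m|^2+\mathcal V\big)\,d\tau<\infty .$$

Lemma 5.2(2), with $Q=I$, now gives the required finite occupation times. □

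Let $g\in\mathcal G$. The set $\omega(Y)$ is nonempty, compact, connected and contained in $E$. If it meets $S$, it is a single point, because the points of $S$ are isolated in $E$. Otherwise it lies in $Z$. This proves part 2. The same argument applied to $\omega(Y)\subset S_*\cup Z_*$ proves part 3. □

## 6 The kinematic inequality

The idea is to replace a small piece of each positively weighted set by a single point. The resulting system has exactly one solution, and the replacement can be absorbed into a small change of $g$.

### 6.1 A Jacobian bound

Put $J(g)=\prod_i\det L_i$.

**Lemma 6.1.** *Wherever all the $y_i$ are differentiable, $|\det D\Psi_g|\le J(g)$.*

*Proof.* The matrices $D_i=L_i\,Dy_i(z_i)\,L_i^{-1}$ are symmetric, and $0\preceq D_i\preceq I$. In the variables $\zeta_i=L_i\,dz_i$, equation (4.1) gives

$$dx_i=D_i\zeta_i,\qquad\lambda_i\,dp_i=\operatorname{sgn}(\lambda_i)(I-D_i)\zeta_i .$$

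We must show that the map $\zeta\mapsto d\Psi_g$ has determinant at most $1$ in absolute value. By continuity we may assume that each $D_i$ is invertible. Put $H_i=D_i^{-1}-I\succeq0$. Then

$$d\Psi_g=\Big((dx_i-dx_N)_{i<N},\ \sum_i\big(\lambda_iI-\operatorname{sgn}(\lambda_i)H_i\big)\,dx_i\Big).$$

As a linear function of $(dx_i)_i$, this has determinant $\det\big(I-\sum_i\operatorname{sgn}(\lambda_i)H_i\big)$. The latter matrix lies between $-(I+\sum_iH_i)$ and $I+\sum_iH_i$. Therefore

$$\Big|\det\Big(I-\sum_i\operatorname{sgn}(\lambda_i)H_i\Big)\Big|\le\det\Big(I+\sum_iH_i\Big)\le\prod_i\det(I+H_i)=\prod_i(\det D_i)^{-1}.$$

Multiplying by $\prod_i\det D_i$ proves the claim. □

### 6.2 Proof of Theorem 3.4

Order the experts so that $\lambda_1,\dots,\lambda_{N-1}>0$. In this proof, the constants $C$ depend only on the weights, and not on $d$.

Fix points $o_i\in\mathbb R^d$ for $i\in I_+$. Let $n(g)$ count the zeros of $\Psi_g$ that have tension at least $r$ and satisfy $|a_i(z_i)-o_i|\le\delta$ for all $i\in I_+$. We show that

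$$\mathbb E\,n(g)\le2.\tag{6.1}$$

The theorem follows by summing over coverings. Indeed, $a_i(z_i)\in\operatorname{conv}K_i$ always holds, and $a_i(z_i)\in K_i$ for pure tuples and $i\in I_+$.

**Step 1: Counting by volume.** For $g\in\mathbb G_\sigma^N$, every counted zero lies in the open set

$$O=\Big\{z:\ |a_i-o_i|<2\delta\ (i\in I_+),\quad\max_i|y_i-a_i|>\frac r3,\quad\max_i|y_i|<C\Big\},$$

where $y_i$ and $a_i$ are evaluated at $z_i$. Let $\mathsf v_\theta$ be the volume of a ball of radius $\theta$ in $\mathbb R^{Nd}$. Near a nondegenerate zero, the set $\{|\Psi_g|<\theta\}$ has volume at least $(1-o(1))\,\mathsf v_\theta/|\det D\Psi_g|$. By (G1) and Lemma 6.1, for almost every $g$,

$$n(g)\le\liminf_{\theta\to0}\ \frac{J(g)}{\mathsf v_\theta}\,\big|\{z\in O:|\Psi_g(z)|<\theta\}\big|.\tag{6.2}$$

**Step 2: The reference system.** Let $\Psi_g^0$ be the map (4.2) with $K_i$ replaced by $\{o_i\}$ for all $i\in I_+$. For these indices,

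$$a_i^0=o_i,\qquad y_i^0=z_i-\lambda_io_i .$$

If $\lambda_N<0$, then $(y_N^0,a_N^0)=(y_N,a_N)$. On $O$ we have $|y_i-y_i^0|+|a_i-a_i^0|\le C\delta$ for all $i$.

Subtract $\sum_{i<N}\lambda_i(x_i^0-x_N^0)$ from the last component of $\Psi_g^0$. This operation preserves volume and turns that component into $x_N^0-\sum_i\lambda_ip_i^0$. By (4.1), this equals $L_Nz_N$ plus a constant, for either sign of $\lambda_N$. For $i<N$, the $i$-th component is $L_iz_i$ plus a function of $z_N$. Fubini's theorem gives

$$\big|\{z\in\mathbb R^{Nd}:|\Psi_g^0(z)|<\theta\}\big|=\mathsf v_\theta/J(g).\tag{6.3}$$

**Step 3: A change of variables in the group.** We use the following elementary fact. Suppose that

$$|y|\le C,\qquad|\xi|\ge r/C,\qquad|y'-y|+|\xi'-\xi|\le C\delta,$$

and that $\delta/r$ is small. Consider the similarity that sends $y$ to $y'$ and whose linear part sends $\xi$ to $\xi'$ by a dilation and a rotation in their plane. It depends continuously on these data and belongs to $\mathbb G_\eta$, where $\eta=C'\delta/r$ and $C'$ depends only on $C$.

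Fix $z\in O$. Choose $j$ with $|y_j-a_j|>r/3$, and choose any $l\ne j$. Let $g\in\mathbb G_\sigma^N$ satisfy $|\Psi_g(z)|<\theta$, with $\theta$ small compared with $r$. We construct $g'\in\mathbb G^N$, and write $x_i'=g_i'y_i^0$ and $p_i'=g_i'a_i^0$.

For $i\ne j$, put $g_i'(y)=g_i(y+y_i-y_i^0)$. Then $x_i'=x_i$ and $|p_i'-p_i|\le C\delta$. Define

$$\xi=-\sum_{i\ne j}\lambda_i(x_i-p_i),\qquad\xi'=-\sum_{i\ne j}\lambda_i(x_i'-p_i').$$

The last component of $\Psi_g(z)$ is $\lambda_j(x_j-p_j)-\xi$. Hence $|\xi|\ge|\lambda_j|r/9$, while $|\xi'-\xi|\le C\delta$.

The elementary fact provides two similarities in $\mathbb G_\eta$:

- $k$, which fixes $x_l$ and whose linear part $L_k$ sends $\xi$ to $\xi'$;
- $h$, which sends $y_j^0$ to $y_j$ and $a_j^0$ to $a_j$.

Neither of them depends on $g_j$. Put $g_j'=k\,g_j\,h$. Then $g'\in\mathbb G_{\sigma'}^N$ with $\sigma'=\sigma+C\eta$, and

$$x_j'-x_j=(L_k-I)(x_j-x_l),\qquad\lambda_j(x_j'-p_j')-\xi'=L_k\big(\lambda_j(x_j-p_j)-\xi\big).$$

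Since $|x_j-x_l|\le2|\Psi_g(z)|$, it follows that $|\Psi^0_{g'}(z)|<(1+C\eta)\theta$.

Right translations preserve $ds\,dR\,dv$, and left translation by $k$ multiplies it by $\det L_k\ge e^{-d\eta}$. Moreover, $J(g)\le e^{2d\eta}J(g')$. Changing variables first in $g_j$ and then in the other $g_i$, we obtain

$$\int_{\mathbb G_\sigma^N}J(g)\,\mathbf 1_{\{|\Psi_g(z)|<\theta\}}\,dg\le e^{3d\eta}\int_{\mathbb G_{\sigma'}^N}J(g')\,\mathbf 1_{\{|\Psi^0_{g'}(z)|<(1+C\eta)\theta\}}\,dg'.\tag{6.4}$$

**Step 4: Conclusion.** Integrate (6.4) over $z\in O$ and use (6.3). By (6.2) and Fatou's lemma,

$$\mathbb E\,n(g)\le e^{3d\eta}(1+C\eta)^{Nd}\Big(\frac{|\mathbb G_{\sigma'}|}{|\mathbb G_\sigma|}\Big)^N .$$

The bi-invariant metric on $SO(d)$ has nonnegative curvature, and the manifold $\mathbb G$ has dimension at most $d^2$. The Bishop–Gromov inequality therefore gives $|\mathbb G_{\sigma'}|/|\mathbb G_\sigma|\le(\sigma'/\sigma)^{d^2}$. Altogether,

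$$\mathbb E\,n(g)\le\exp\big(Cd^2\delta/(\sigma r)\big).$$

This is at most $2$ when $\delta=c\,\sigma r/d^2$ with $c$ small, which proves (6.1). □

## 7 Proof of Theorem 3.6

We derive a Łojasiewicz inequality from (G1) and then follow the classical finite-length argument. Let $(x^*,p_1^*,\dots,p_N^*)$ be the balanced tuple of $x^*$, and let $z^*$ be the corresponding zero of $\Psi_g$. Write $\varphi_i=\varphi_{A_i}$. Constants $C$ are deterministic, whereas $\Lambda$ may depend on the trajectory.

**Step 1: Approximate subgradients.** The function $(|\cdot|^2-F_i(\cdot,t))/2$ is convex, has gradient $m_i$ and lies below $\varphi_i$. By Lemma 5.1(3), for $y$ near $x^*$ and all $y'$,

$$\varphi_i(y')\ge\varphi_i(y)+\langle m_i,y'-y\rangle-C\sqrt t,\qquad m_i=m_i(y,t).\tag{7.1}$$

Let $(x_i,p_i)$ be the point of the graph of $\partial\varphi_i$ with $x_i+p_i=y+m_i$. Add (7.1) at $y'=x_i$ to the subgradient inequality at $x_i$. This gives

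$$|x_i-y|^2=|p_i-m_i|^2\le C\sqrt t .$$

The corresponding $z\in\mathbb R^{Nd}$ thus satisfies $|\Psi_g(z)|\le|y-m|+Ct^{1/4}$.

**Step 2: A Łojasiewicz inequality.** For small $r$, the set of $z$ with $\max_i|x_i-x^*|\le r$ is compact. By Theorem 3.1(1), it contains no zero of $\Psi_g$ other than $z^*$. By (G1), $|z-z^*|\le C|\Psi_g(z)|$ on this set. Hence, for $(y,t)$ near $(x^*,0)$,

$$|y-x^*|+\sum_i|m_i-p_i^*|\le C\big(|y-m|+t^{1/4}\big).\tag{7.2}$$

Put $B_i=\varphi_i(y)-\varphi_i(x^*)-\langle p_i^*,y-x^*\rangle$. By convexity and (7.1),

$$0\le B_i\le\langle m_i-p_i^*,y-x^*\rangle+C\sqrt t .$$

Since $\Phi=|\cdot|^2-2\sum_i\lambda_i\varphi_i$ and $x^*=\sum_i\lambda_ip_i^*$,

$$\Phi(y)-\Phi(x^*)=|y-x^*|^2-2\sum_i\lambda_iB_i .$$

Together with (7.2) and Lemma 5.1(3), this yields

$$|F(y,t)-\Phi(x^*)|\le C\big(|y-m|^2+\sqrt t\big).\tag{7.3}$$

**Step 3: Decay of the energy.** Condition on $Y_0$. Itô's formula gives

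$$dF(Y_\tau,t)=\big(-2\beta|Y_\tau-m|^2-t\,\partial_tF+\varepsilon t\,\Delta F\big)\,d\tau+dM_\tau,$$

where $dM_\tau=\sqrt{2\varepsilon t}\,\nabla F\cdot dW_\tau$. Under our hypotheses, $\varepsilon t\,\Delta F\le2d\varepsilon t$: either $\varepsilon=0$, or the weights are positive and $\Delta F_i\le2d$.

We have $\mathbb E|M_\infty-M_\tau|^2\le\Lambda t$. Doob's inequality and the Borel–Cantelli lemma then give $|M_\infty-M_\tau|=\mathcal O(t^{1/4})$ almost surely. The same bound holds for the tail of the noise integral in (2.1).

On the event $Y_\tau\to x^*$, put

$$\ell(\tau)=F(Y_\tau,t)-\Phi(x^*)+M_\infty-M_\tau+\Lambda\sqrt t .$$

This function is $C^1$ and tends to $0$. If $\Lambda$ is large enough, (5.2) gives $\ell'\le-2\beta|Y_\tau-m|^2$, so $\ell\ge0$. By (7.3), for large $\tau$,

$$\ell'\le-\ell/C+\Lambda' t^{1/4}.$$

Hence $\ell=\mathcal O(t^{2\gamma})$ for any $0<\gamma<\min\{1/(2C),1/8\}$. Finally,

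$$\int_\tau^{\tau+1}|Y-m|\le\big(\ell(\tau)/2\beta\big)^{1/2}.$$

Summing over unit intervals in (2.1) gives $|Y_\tau-x^*|=\mathcal O(t^\gamma)$. □

## 8 Conclusions and perspectives

### 8.1 Conclusions

A single exact score reproduces a continuous data distribution, but a mixture of exact scores generically does not produce a new one. Away from the common critical set of the experts, its outputs are isolated points. Continuous diversity elsewhere requires an exact alignment of the data, which an arbitrarily small similarity destroys. For separated data, the number of surviving samples is controlled by the geometry at the scale of the misalignment and the gap, and finer detail cannot increase this bound.

Conditional guidance with nested supports is either exactly aligned or has the conditional support inside $Z_*$. We claim no collapse onto atoms within that support.

### 8.2 Future directions

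1. **The second alternative.** We prove that trajectories approach $Z$ or $Z_*$. We do not prove that they converge to a point there when these sets contain continua.
2. **Deterministic guidance.** For $\varepsilon=0$ with a negative weight, we obtain the dichotomy with $S$ and $Z$. We do not know whether it holds with $S_*$ and $Z_*$.
3. **Local minimality.** The set $S_*$ may contain saddles of $\Phi$. Whether they are almost surely avoided for arbitrary compact supports is not decided here.
4. **Early stopping.** The exponent in Theorem 3.6 depends on the configuration. A lower bound in terms of $\sigma$ and $r$ would show how much of the collapse is visible at practical stopping times.
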